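# IDENTIFICATION AND MINIMAX ESTIMATION OF A SPATIALLY VARYING LOADING MATRIX FROM ONE REALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the multivariate non-stationary process $A(x)W(x)$ on the unit cube of dimension $d\le 3$. The loading matrix $A(x)$ has full row rank, and $W$ consists of independent Gaussian Matérn fields with a common known smoothness $\nu$. For infinitely differentiable loadings we determine exactly when two such models have equivalent laws. On the line, one realization determines only the variance function $AA^T$. In two and three dimensions it determines a square loading matrix up to a single constant orthogonal matrix. For square loadings of size at least two and Hölder smoothness $\beta>\nu+d/2$, and $n$ grid sites with error variance at most $n^{-\alpha}$, $\alpha>-1$, we obtain the minimax risk. In the plane it is asymptotic to an explicit constant times $\log\log n/\log n$, and in three dimensions we find its polynomial order. Both are attained by an estimator built from signed areas of differences.

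*Key words and phrases:* Coregionalization, difference-based estimator, equivalence of Gaussian measures, factor rotation, fixed-domain asymptotics, minimax constant.

## 1. Introduction

Surveys of soils, forests and air quality record several variables at each site. Their variances and correlations tend to change across the region, and often only one realization is available. For a single variable, a simple non-stationary model multiplies a process $W(x)$ by an unknown function $\sigma(x)$. Yang and Zhu (2015) estimated $\sigma^2(x)$ from one noisy realization by smoothing squared differences, with $W$ a Brownian motion, and pointed to Matérn processes and higher dimensions as the next steps. Munk and Schmidt-Hieber (2010) obtained minimax rates for the Brownian model with fixed error variance, and Anderes and Stein (2011) treated Matérn processes by local likelihood.

With several variables the multiplier becomes a matrix. This is the spatially varying coregionalization model of Gelfand et al. (2004); see Genton and Kleiber (2015) for a review of multivariate models. We consider

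$$Z(x)=Y(x)+\epsilon(x),\qquad Y(x)=A(x)W(x),\tag{1.1}$$

observed at the $n$ sites $x\in\{\delta,2\delta,\dots,1\}^d$ of $D=[0,1]^d$, where $\delta=n^{-1/d}$ and $d\le3$. Here $A(x)$ is a $p\times q$ matrix of rank $p$. The errors are independent $N(0,\sigma_\epsilon^2I)$ vectors, independent of $W$. The factors $W_1,\dots,W_q$ are independent centered Gaussian fields with Matérn covariances $C_{\kappa_1},\dots,C_{\kappa_q}$, where

$$C_\kappa(z)=(2\pi)^{-d}\int e^{iz\cdot\xi}f_\kappa(\xi)\,d\xi,\qquad f_\kappa(\xi)=(\kappa^2+|\xi|^2)^{-m},\qquad m=\nu+d/2 .$$

The smoothness $\nu>0$ is known, while the inverse ranges $\kappa_i>0$ are not.

A positive scalar multiplier is determined by its square, but a matrix is not. Replacing $A(x)$ by $A(x)R(x)$, with a different orthogonal matrix $R(x)$ at each location, leaves the variance function $G=AA^T$ unchanged. Applications commonly remove this ambiguity by taking $A$ triangular, as in Guhaniyogi et al. (2013). We ask whether one realization can resolve it, and how accurately.

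The answer depends on the dimension. For smooth loadings on the line, $G$ is all that can be estimated consistently. In two and three dimensions there is exactly one further quantity, the antisymmetric part of $(\partial A)A^T$. When $A$ is square, these two quantities determine $A$ up to one constant orthogonal matrix, even if the factors are identically distributed. When $q>p$, they can reveal that there are more factors than observed variables.

We then find the minimax risk for square loadings of Hölder smoothness $\beta>m$, with its exact constant when $d=2$ and its order when $d=3$. The estimator follows the plan of Yang and Zhu (2015): take differences, form quadratic statistics, and smooth them by local polynomials. It uses signed areas in addition to squares, and in the plane it pools differences over a wide range of scales.

The closest earlier work concerns which covariance parameters can be learned on a fixed domain (Stein (1999)). Zhang (2004) showed that the variance and range of a stationary Matérn field cannot be separated when $d\le3$, and Anderes (2010) separated them when $d>4$. Bolin and Kirchner (2023) characterized equivalence for scalar non-stationary Whittle-Matérn fields, including the borderline dimension $d=4$. That borderline is also treated in the preprint arXiv:2612.19977. Bachoc et al. (2022) gave conditions for equivalence of stationary multivariate fields. Spatial blind source separation (Bachoc et al. (2020); Muehlmann, Bachoc, and Nordhausen (2022)) recovers a constant loading matrix when the factors differ in their second-order structure. We know of no earlier classification or minimax theory for spatially varying loadings.

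Section 2 constructs the estimators and a predictor of the factors. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement that follows the references.

## 2. Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the corresponding norm and inner product of $L^2(D)$. Let $\operatorname{as}(X)=(X-X^T)/2$, $C=C_1$ and $f=f_1$.

Assume that $\sigma_\epsilon^2\le n^{-\alpha}$ for some $\alpha>-1$, and put

$$k=\min\{n^{1/d},\,n^{(1+\alpha)/(2m)}\}.$$

Then $1/k$ is the finest scale that is resolved by the grid and not dominated by measurement error.

### 2.1. Variance function and rotation rate

Define

$$G=AA^T,\qquad \Omega_l=\operatorname{as}\{(\partial_lA)A^T\},\qquad\Omega=(\Omega_1,\dots,\Omega_d).\tag{2.1}$$

We call $\Omega$ the rotation rate. Neither $G$ nor $\Omega$ changes when $A$ is replaced by $AO$ with $O$ constant and orthogonal.

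A heuristic example shows why the dimension matters. Let $p=q=2$ and $\kappa_i=1$, and let $A(x)$ be the rotation through the angle $t\cdot x$. As a complex field, $Y=e^{it\cdot x}W$ has the shifted spectrum $f(\xi-t)$. The relative change in the spectrum is of order $1/|\xi|$, so the information about $t$ is of order $\int_{1<|\xi|<k}|\xi|^{-2}d\xi$. This is bounded for $d=1$, and grows like $\log k$ for $d=2$ and like $k$ for $d=3$. In the plane every octave contributes equally.

### 2.2. Difference-based estimators

Let $\beta$ be the assumed smoothness of $A$, and fix an integer $J$ with $2J>\beta+2\nu+2$. Fix a radial $\varphi\in C^\infty$, supported in the unit ball, with integral one. Let $\Delta_\delta$ be the discrete Laplacian on $\delta\mathbb Z^d$, and let $\mathbf e_l$ be the $l$th unit vector. For a scale $h\ge\delta$ define the filters

$$a_h=(-h^2\Delta_\delta)^J\{(\delta/h)^d\varphi(\cdot/h)\},\qquad b_{h,l}(z)=\frac{a_h(z-\delta\mathbf e_l)-a_h(z)}{\delta},$$

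and the filtered data

$$U_h(x)=\sum_za_h(z)Z(x+z),\qquad V_{h,l}(x)=\sum_zb_{h,l}(z)Z(x+z).$$

These are higher-order differences of local averages, in the spirit of Istas and Lang (1997). The normalizing constants are

$$v_h=\sum_{z,z'}a_h(z)a_h(z')C(z-z'),\qquad c_h=\sum_{z,z'}b_{h,1}(z)a_h(z')(z_1-z_1')C(z-z').$$

For a probability measure $\mu$ on the scales, put

$$S_l(x)=\int c_h^{-1}\operatorname{as}\{V_{h,l}(x)U_h(x)^T\}\,\mu(dh).\tag{2.2}$$

The entries of the integrand are proportional to the signed areas spanned by $U_h(x)$ and $U_h(x+\delta\mathbf e_l)$ in the coordinate planes. For $p=2$, this type of lagged product is used to estimate Doppler shifts (Miller and Rochwarger (1972)).

We regard a field on the grid as a step function on $D$. It is set to zero at every site where one of the filters in its definition reaches outside the grid. Let $\Pi_K$ be the least squares fit by a polynomial of degree less than $\beta$ on each of $K^d$ congruent subcubes. Our estimators are

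$$\hat\Omega=\Pi_KS,\qquad \hat G=\Pi_{\lceil\sqrt k\rceil}\left(\frac{U_{2h}U_{2h}^T-\varrho\,U_hU_h^T}{v_{2h}-\varrho\,v_h}\right),\qquad \varrho=\frac{\sum_z a_{2h}(z)^2}{\sum_z a_h(z)^2}.\tag{2.3}$$

Measurement error contributes nothing to the mean of either estimator, so $\sigma_\epsilon^2$ need not be estimated.

### 2.3. Scale and bandwidth selection

In $\hat G$ we take $h=c_*/k$. The constant $c_*\ge1$ is chosen large enough for the denominators in (2.2) and (2.3) to be of exact order $h^{2\nu}$; see (S.2).

When $d=3$, $\mu$ is the point mass at $c_*/k$. When $d=2$, we put $\ell=\exp\sqrt{\log k}$ and take

$$\mu(dh)=\frac{dh}{\Lambda h}\quad\text{on }[\ell/k,\,1/\ell],\qquad \Lambda=\log(k/\ell^2)\sim\log k .$$

The bandwidth for $\hat\Omega$ is $1/K$, where

$$K=\lceil Q_n^{1/(2\beta+d-2)}\rceil,\qquad Q_n=\begin{cases}m^2\log k/(2\pi),&d=2,\\ k,&d=3.\end{cases}$$

### 2.4. Recovery of the loadings and prediction of the factors

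Let $e_\omega\propto\prod_l\cos(\omega_lx_l)$, $\omega\in\pi\{0,1,\dots\}^d$, be the orthonormal cosine basis. For each $l$, the functions $e_{\omega,l}=\partial_le_\omega/\omega_l$ with $\omega_l\neq0$ form another orthonormal basis. For $X=(X_1,\dots,X_d)$ define, entry by entry,

$$\|X\|_-^2=\sum_l\sum_{\omega:\,\omega_l\ne0}\frac{|\langle X_l,e_{\omega,l}\rangle|^2}{|\omega|^2},\qquad \mathcal PX=\sum_{\omega\neq0}\frac{\langle X,\nabla e_\omega\rangle}{|\omega|^2}\,e_\omega .$$

Thus $\mathcal PX$ is the function with mean zero whose gradient is closest to $X$.

Let $q=p$ and $d\in\{2,3\}$. The pilot estimator $\tilde A$ is a measurable minimizer of

$$(\log n)\|\tilde G-\hat G\|+\|\tilde\Omega-\hat\Omega\|_-\tag{2.4}$$

over the compact class in Definition 1 below. Here $\tilde G$ and $\tilde\Omega$ are computed from $\tilde A$ by (2.1). One correction step gives the final estimator

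$$\hat A=\tilde A(I+\hat\phi),\qquad \hat\phi=\mathcal P\{\tilde A^{-1}(\hat\Omega-\tilde\Omega)\tilde A^{-T}\}.\tag{2.5}$$

The plug-in predictor of the factors is $\hat W=\tilde A^{-1}\Pi_{\lceil k\rceil}Z$.

## 3. Theoretical Results

The Hölder norm of order $\beta$ is the maximum of the suprema of all derivatives up to order $\lfloor\beta\rfloor$ and the Hölder constants, with exponent $\beta-\lfloor\beta\rfloor$, of those of order $\lfloor\beta\rfloor$. Here $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$.

**Definition 1.** For $M>1$, $\mathcal A_\beta(M)$ is the class of $p\times q$ matrix functions on $D$ whose entries have Hölder norm at most $M$ and that satisfy $AA^T\succeq M^{-2}I$.

**Definition 2.** $\Theta_n$ is the set of all $(A,\kappa_1,\dots,\kappa_q,\sigma_\epsilon^2)$ with $A\in\mathcal A_\beta(M)$, $\kappa_i\in[1/M,M]$ and $0\le\sigma_\epsilon^2\le n^{-\alpha}$, where $\alpha>-1$ is fixed.

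Put $r_n=\log\log n/\log n$ if $d=2$, and $r_n=k^{-2\beta/(2\beta+1)}$ if $d=3$.

**Theorem 1.** *In model* (1.1)*, let $q\geq p$ and $\beta>\nu+\max(1,d/2)$. Uniformly over $\Theta_n$,*

$$E\|\hat G-G\|^2=O(k^{-1}+k^{-d/2}),$$

*and, if $d\in\{2,3\}$, $E\|\hat\Omega-\Omega\|_-^2=O(r_n)$.*

The next theorem shows that nothing else can be estimated consistently, even from the whole error-free field.

**Theorem 2.** *Consider two models* (1.1) *with the same $p$ and $\nu$, and with loadings $A,\tilde A\in C^\infty(D)$ of rank $p$ everywhere. Their ranges and numbers of factors may differ. The two laws of $\{Y(x):x\in D\}$ are equivalent if*

*(a) $d=1$ and $G=\tilde G$ on $D$, or*

*(b) $d\in\{2,3\}$, $G=\tilde G$ and $\Omega=\tilde\Omega$ on $D$.*

*In all other cases with $d\le3$ they are mutually singular.*

**Corollary 1.** *In the setting of Theorem 2, let $d\in\{2,3\}$.*

*(a) If $A$ and $\tilde A$ are square, the laws are equivalent if and only if $\tilde A=AO$ for a constant orthogonal matrix $O$.*

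*(b) Put $\Gamma_l=(\tfrac12\partial_lG+\Omega_l)G^{-1}$. A model is equivalent to one with smooth square loadings if and only if*

$$\partial_j\Gamma_l+\Gamma_l\Gamma_j=\partial_l\Gamma_j+\Gamma_j\Gamma_l\quad\text{for all }j,l.\tag{3.1}$$

**Remark 1.** Let $p=2$, and let $G$ have unit diagonal and a smooth non-constant off-diagonal entry $\rho(x)$. The $(1,2)$ entry of $\Omega$ is $-\nabla\rho/2$ for the Cholesky root. It is $+\nabla\rho/2$ for the Cholesky root with the variables taken in the opposite order, and zero for the symmetric root. These three models are equivalent on the line and mutually singular in the plane. Thus the triangular form and the ordering of the variables are assumptions that one map can test consistently.

**Remark 2.** On the line every smooth model is equivalent to one with $p$ factors. In the plane, let $A$ have the rows

$$(-\sin x_2,\ \cos x_2,\ 0),\qquad(-\sin x_1\cos x_2,\ -\sin x_1\sin x_2,\ \cos x_1).$$

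Then $G=I$, $\Omega_1=0$, and the $(1,2)$ entry of $\Omega_2$ is $\sin x_1$, so (3.1) fails. Within the class of Theorem 2, one realization of these two variables shows that at least three factors are present.

For square loadings, Corollary 1 leads to the loss and minimax risk

$$\mathcal L(\hat A,A)=\min_{O^TO=I}\int_D|A(x)^{-1}\hat A(x)-O|^2dx,\qquad \mathcal M_n=\inf_{\hat A}\sup_{\Theta_n}E\,\mathcal L(\hat A,A),$$

where the infimum is over all estimators.

**Theorem 3.** *In model* (1.1)*, let $q=p\ge2$, $\beta>\nu+d/2$ and $\alpha>-1$.*

*(a) If $d=1$, then $\liminf_n\mathcal M_n>0$.*

*(b) If $d=2$, then*

$$\mathcal M_n=\frac{p(p-1)+o(1)}{2\beta(1+\nu)\{1+\min(\alpha,\nu)\}}\cdot\frac{\log\log n}{\log n}.$$

*(c) If $d=3$, then $\mathcal M_n\asymp k^{-2\beta/(2\beta+1)}$.*

*The estimator* (2.5) *attains the constant in* (b) *and the order in* (c)*. The lower bounds remain valid when it is known that all $\kappa_i=1$ and $\sigma_\epsilon^2=n^{-\alpha}$. If $\alpha\ge2\nu/d$, they also hold when it is known that $\sigma_\epsilon^2=0$.*

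**Remark 3.** In the plane, measurement error affects only the constant. A fixed error variance multiplies the error-free risk by $1+\nu$. In three dimensions it changes the rate from $n^{-2\beta/\{3(2\beta+1)\}}$ to $n^{-2\beta/\{(2\nu+3)(2\beta+1)\}}$.

**Theorem 4.** *Under the conditions of Theorem 3, fix $A\in\mathcal A_\beta(M)$ and $\kappa_i\in[1/M,M]$, and let $\sigma_\epsilon^2\le n^{-\alpha}$. If $d\in\{2,3\}$, then*

$$\min_{O^TO=I}\|\hat W-OW\|\to0\quad\text{in probability}.$$

*If $d=1$, no predictor has this property for all such parameters.*

## 4. Discussion

For one variable, recovering the variance function recovers the multiplier. For several variables, under the assumptions above, this leaves out the rotation rate, which is estimable exactly when $d\geq2$. The plane is the borderline case. There the rotation is determined by one realization, but Theorem 3 shows that no method learns it faster than logarithmically in the minimax sense.

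Since $\log\log n$ grows slowly, the constant in Theorem 3(b) describes the limit and should not be read as a finite-sample approximation. We have not carried out simulations. We have also not studied the effect of $\Omega$ on cokriging of $Y$ itself, which we expect to be of lower order.

Our proofs use a regular grid, Gaussian factors, and a common known $\nu$. The estimator uses $\beta$, $M$ and $\alpha$, but not the ranges or the exact error variance. Irregular designs, unequal smoothness of the factors, and data-driven bandwidths are left open.

---

## Supplementary Material: Proofs

Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, $h$, $x$ or the point of $\Theta_n$. We write $\langle\xi\rangle=1+|\xi|$ and $\check g(z)=(2\pi)^{-d}\int e^{iz\cdot\xi}g(\xi)d\xi$. The mean of $F$ over $D$ is $\bar F$, and $H^m$ is the Sobolev space of order $m$. By the definition of $k$, we have $\delta\le1/k$ and $\sigma_\epsilon^2\le nk^{-2m}$.

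### S1. Moments of the filtered data

In S1 and S2 we assume $\beta>\nu+\max(1,d/2)$ and $c_*/k\le h=o(1)$.

Call $a_h$ and $hb_{h,l}$ the filters of scale $h$. Each is supported in $|z|\lesssim h$, is bounded by a multiple of $(\delta/h)^d$, and annihilates polynomials of degree less than $2J$. By Poisson summation,

$$\hat a_h(\xi):=\sum_za_h(z)e^{iz\cdot\xi}=\Big(\frac{4h^2}{\delta^2}\sum_l\sin^2\frac{\delta\xi_l}2\Big)^J\sum_{j\in\mathbb Z^d}\hat\varphi\{h(\xi+2\pi j/\delta)\}.$$

Let $f_\kappa^\delta(\xi)=\sum_jf_\kappa(\xi+2\pi j/\delta)$. On $B=[-\pi/\delta,\pi/\delta]^d$ we have, for every fixed $L$,

$$|\hat a_h(\xi)|\lesssim|h\xi|^{2J}\langle h\xi\rangle^{-L},\qquad f_\kappa^\delta(\xi)\asymp\langle\xi\rangle^{-2m},\qquad|\nabla f^\delta_\kappa(\xi)|\lesssim\langle\xi\rangle^{-2m-1}.\tag{S.1}$$

Let $h\to0$ and $h/\delta\to\infty$. Then $\hat a_h(\xi/h)\to w(|\xi|):=|\xi|^{2J}\hat\varphi(\xi)$. Also $h^{-2m}f_\kappa^\delta(\xi/h)\to|\xi|^{-2m}$ for $\xi\ne0$, together with its gradient. Put $v=(2\pi)^{-d}\int w(|\xi|)^2|\xi|^{-2m}d\xi>0$. Dominated convergence gives

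$$\begin{aligned}v_h&=(2\pi)^{-d}\int_B\hat a_h^2f^\delta\,d\xi\sim vh^{2\nu},\\ c_h&=-(2\pi)^{-d}\int_B\hat a_h^2\,\frac{\sin\delta\xi_1}{\delta}\,\partial_1f^\delta\,d\xi\sim\frac{2m}d\,vh^{2\nu},\end{aligned}\tag{S.2}$$

and $\varrho\to2^{-d}$. Hence $c_*$ can be chosen as stated in Section 2.3.

**Lemma 1.** *Let $a,a'$ be filters of scale $h$, and let $|g(\xi)|\lesssim\langle\xi\rangle^{-d-t}$ with $0<t\le2\nu+2$. Let $H(z,z')$ be a sum of boundedly many products $u(z)u'(z')$ of functions with bounded Hölder norm of order $\beta$. Then*

$$\Big|\sum_{z,z'}a(z)a'(z')H(z,z')\check g(z-z')\Big|\lesssim h^t\sup|H|+h^{2\beta},$$

*where the supremum is over the supports of the filters.*

*Proof.* In the integral defining $\check g$, drop $|\xi|>1/h$. On the remaining set, keep the Taylor terms of the exponential of degree at most $t$. For $|z|\lesssim h$ both errors are $O(h^t)$, and this gives the first term of the bound.

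What remains is a polynomial in $(z-z')/h$ of degree at most $t$ with bounded coefficients. Its contribution is a bounded sum of products of two factors of the form $\sum_za(z)(z/h)^\gamma u(z)$. Since $2J>\beta+t$, we may subtract from $u$ its Taylor polynomial at zero. Each factor is therefore $O(h^\beta)$. ∎

Let $U_h^0$ and $V^0_{h,l}$ denote the filters applied to $W$ in place of $Z$, and put $s=\min(\beta-1,1)$.

**Lemma 2.** *At sites where the filters stay inside the grid, the following hold.*

*(a) $EU_hU_h^T=v_hG+\sigma_\epsilon^2\sum_z a_h(z)^2\,I+O(h^{2\nu+1})$ and $E\operatorname{as}(V_{h,l}U_h^T)=c_h\Omega_l+O(h^{2\nu+s})$.*

*(b) The components of $U_h$ and $hV_{h,l}$ have variance $O(h^{2\nu})$. Those of $U_h-AU_h^0$ and $h(V_{h,l}-AV_{h,l}^0)$ have variance $O[h^{2\nu}\{h^2+(kh)^{-2m}\}]$.*

*(c) Regarded as vectors over all these sites, $U_h$, $hV_{h,l}$ and $hAV^0_{h,l}$ have covariance matrices of operator norm $O(nh^{2m})$.*

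*Proof.* (a) Note that $2\beta>2\nu+2$ and $f_\kappa-f=O(\langle\xi\rangle^{-2m-2})$. By Lemma 1 with $t=2\nu+2$, replacing every $C_{\kappa_i}$ by $C$ changes the second moments of $(U_h,hV_{h,l})$ by $O(h^{2\nu+2})$. Now apply Lemma 1 with $t=2\nu$ to

$$A(x+z)A(x+z')^T-G(x)=O(h)$$

and to

$$\operatorname{as}\{A(x+z)A(x+z')^T\}-\sum_j(z_j-z_j')\Omega_j(x)=O(h^{1+s}).$$

By reflection and permutation of coordinates, $\sum b_{h,l}(z)a_h(z')(z_j-z_j')C(z-z')$ equals $c_h$ if $j=l$ and zero otherwise. The errors add a multiple of $I$, whose antisymmetric part vanishes.

(b) Apply Lemma 1 with $g=f_{\kappa_i}$, taking for $u,u'$ the entries of $A(x+\cdot)$ or of $A(x+\cdot)-A(x)$. The errors add at most a multiple of $\sigma_\epsilon^2(\delta/h)^d\le h^{2\nu}(kh)^{-2m}$.

(c) For a signed measure $\lambda$ on the sites, the variance of $\int W_i\,d\lambda$ is of exact order $\|\lambda\|^2_{H^{-m}}$. Since $\beta>m$, the entries of $A$ have extensions bounded in $H^m(\mathbb R^d)$. This space is an algebra because $m>d/2$, so by duality they act boundedly on $H^{-m}$.

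Thus the covariance matrix of $Y$ on the grid is dominated by a multiple of that of $p$ independent fields with covariance $C$. The latter has symbol $nf^\delta$. By (S.1), each operator norm is at most a multiple of

$$\sup_B\,\langle h\xi\rangle^2\hat a_h(\xi)^2\{nf^\delta(\xi)+\sigma_\epsilon^2\}\lesssim nh^{2m}.\qquad∎$$

For jointly Gaussian centered vectors $X,X'$ and numbers $g_x$,

$$\operatorname{Var}\Big(\sum_xg_xX_xX_x'\Big)\le2\|\operatorname{Cov}X\|_{\rm op}\sum_xg_x^2\operatorname{Var}X'_x.\tag{S.3}$$

Indeed, write $X=P\zeta$ and $X'=P'\zeta$ with $\zeta$ standard normal. The left side is then at most $2|P^T\operatorname{diag}(g)P'|^2$.

Pairing a step function with $g\in L^2(D)$ involves only the cell averages of $g$, and averaging does not increase $\|g\|$. So Lemma 2 and (S.3) give

$$\operatorname{Var}\langle h^{-2\nu}U_hU_h^T,g\rangle\lesssim h^d\|g\|^2,\qquad\operatorname{Var}\langle c_h^{-1}V_{h,l}U_h^T,g\rangle\lesssim h^{d-2}\|g\|^2.\tag{S.4}$$

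**Lemma 3.** *Let $d\in\{2,3\}$. Then $\|ES-\Omega\|^2\lesssim1/Q_n$, and $\operatorname{Var}\langle S,g\rangle\lesssim\|g\|^2/Q_n$ for every $g=(g_1,\dots,g_d)$ with antisymmetric values. If $d=2$, then uniformly in $g$ and over $\Theta_n$,*

$$\operatorname{Var}\langle S,g\rangle\le\{1+o(1)\}\,\|A^TgA\|^2/Q_n.\tag{S.5}$$

*Proof.* Let $h_1$ be the largest scale used. Lemma 2(a) and the boundary strip give $\|ES-\Omega\|^2\lesssim h_1^{2s}+h_1$. This is $o(1/\log k)$ for $d=2$. It is $O(1/k)$ for $d=3$, where $s>1/2$. The variance bound for $d=3$ is (S.4).

Let $d=2$, and let $S^0$ be the field (2.2) computed from $W$. Write

$$VU^T-AV^0(AU^0)^T=(V-AV^0)U^T+AV^0(U-AU^0)^T.$$

On the support of $\mu$ we have $h^2+(kh)^{-2m}\lesssim\ell^{-2}$. By Lemma 2, (S.3) and Minkowski's inequality, $\langle S-AS^0A^T,g\rangle$ has standard deviation $O(\|g\|/\ell)$, which is negligible. Replacing $A$ by its step function changes $\|A^TgA\|$ by a factor $1+O(\delta)$. It therefore suffices to prove (S.5) for $S^0$ with $A=I$.

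The entries $(i,j)$, $i<j$, of $S^0$ are mutually uncorrelated stationary fields on the lattice. The variance of $\langle S^0_{ij},g_{ij}\rangle$ is at most $\|g_{ij}\|^2\sup_{\zeta\in B}\|\Phi(\zeta)\|_{\rm op}$, where $\Phi=\iint\Phi_{hh'}\,\mu(dh)\mu(dh')$ is the $2\times2$ spectral density of that entry. Explicitly,

$$\Phi_{hh'}(\zeta)=\frac{(2\pi)^{-2}}{c_hc_{h'}}\int_B(\hat a_h\hat a_{h'}f^\delta_{\kappa_i})(\xi)\,(\hat a_h\hat a_{h'}f^\delta_{\kappa_j})(\eta)\;yy^*\,d\xi,\qquad y_l=\frac{e^{i\delta\xi_l}-e^{i\delta\eta_l}}{2\delta},$$

with $\eta\in B$ congruent to $\zeta-\xi$.

For $h'\le h$, (S.1) bounds the integrand by a multiple of $(h'/h)^{4J}h^{4m-2}\langle h\xi\rangle^{-4}\langle h\eta\rangle^{-4}$. We have $|\zeta|\le|\xi|+|\eta|$, $4m-4=4\nu$ and $4J-2\nu\geq1$. It follows that

$$\|\Phi_{hh'}(\zeta)\|_{\rm op}\lesssim(h'/h)\langle h\zeta\rangle^{-1}.\tag{S.6}$$

Hence the pairs with $\max(h,h')|\zeta|>1/\Lambda$ contribute $O(\Lambda^{-2}\log\Lambda)$ to $\Phi$.

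On the other pairs, for each fixed $r=h'/h$, dominated convergence shows that $\Phi_{hh'}(\zeta)$ tends uniformly to $\gamma(r)I$, where

$$\gamma(r)=\frac{(2\pi)^{-2}}{m^2v^2r^{2\nu}}\int w(|\xi|)^2w(r|\xi|)^2\,\xi_1^2\,|\xi|^{-4m}d\xi\ \ge0 .$$

Polar coordinates give

$$\int_0^\infty w(r|\xi|)^2r^{-2\nu}\frac{dr}r=2\pi v|\xi|^{2\nu},\qquad\int w(|\xi|)^2\xi_1^2|\xi|^{2\nu-4m}d\xi=\frac{(2\pi)^2v}2 .$$

Thus $\int_0^\infty\gamma(r)\,dr/r=\pi/m^2$. Using (S.6) to dominate the integral over $r$, we obtain

$$\sup_\zeta\|\Phi(\zeta)\|_{\rm op}\le\{1+o(1)\}\frac{\pi}{m^2\Lambda}=\frac{1+o(1)}{2Q_n}.$$

Finally, $\langle S^0,g\rangle=2\sum_{i<j}\langle S^0_{ij},g_{ij}\rangle$ and $\|g\|^2=2\sum_{i<j}\|g_{ij}\|^2$. This proves (S.5). ∎

### S2. Proof of Theorem 1

By Lemma 2(a), the mean of the field smoothed in $\hat G$ is $G+O(1/k)$ outside a strip of volume $O(1/k)$. Since $G$ is Lipschitz, the squared bias of $\hat G$ is $O(1/k)$. The projection has rank $O(k^{d/2})$, so by (S.4) the integrated variance is $O(k^{-d/2})$.

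For $\hat\Omega$ we need some properties of $\|\cdot\|_-$. Integration by parts gives $\langle\partial_lF,e_{\omega,l}\rangle=\omega_l\langle F,e_\omega\rangle$. The $e_{\omega,l}$ are the eigenfunctions of the Laplacian with Dirichlet conditions on the faces $x_l\in\{0,1\}$ and Neumann conditions on the others. So $\|X\|_-$ is the supremum of $\langle X,g\rangle$ over all $g$ with $\sum_l\|\nabla g_l\|^2\le1$ and $g_l=0$ on those two faces. Consequently

$$\begin{gathered}\|\nabla F\|_-=\|F-\bar F\|,\qquad\mathcal P\nabla F=F-\bar F,\\ \|\mathcal PX\|\le\|X\|_-\le\|X\|,\qquad\|uX\|_-\lesssim\|u\|_{C^1}\|X\|_- .\end{gathered}\tag{S.7}$$

Write $\langle\Omega-\Pi_K\Omega,g\rangle=\langle\Omega-\Pi_K\Omega,\,g-\Pi_Kg\rangle$. Since $\Omega$ has smoothness $\beta-1$, Taylor's theorem and Poincaré's inequality give $\|\Omega-\Pi_K\Omega\|_-\lesssim K^{-(\beta-1)}K^{-1}$. By Lemma 3,

$$\|E\hat\Omega-\Omega\|_-^2\lesssim K^{-2\beta}+1/Q_n.\tag{S.8}$$

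Lemma 3 and $\sum_\omega\|\Pi_Ke_{\omega,l}\|^2\lesssim K^d$ also give

$$E\|\hat\Omega-E\hat\Omega\|_-^2\lesssim\frac1{Q_n}\sum_{l,\omega}\frac{\|\Pi_Ke_{\omega,l}\|^2}{|\omega|^2}\lesssim\frac1{Q_n}\Big(\sum_{0<|\omega|\le K}|\omega|^{-2}+K^{d-2}\Big).$$

Both bounds are $O(r_n)$. ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Singularity.* Apply Theorem 1 with $\sigma_\epsilon=0$ and with $\beta$ and $M$ large. The estimators do not depend on $q$ or on the ranges. Along a subsequence they converge almost surely under both laws. If their limits differ, the laws are singular.

*Equivalence.* We use the Feldman-Hájek theorem in the following form (Bogachev (1998, Section 6.4)). Two centered Gaussian laws are equivalent if their reproducing kernel Hilbert spaces coincide with a space $\mathcal H$, up to equivalent norms, and the difference of their covariance kernels lies in $\mathcal H\otimes\mathcal H$.

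The space of $AW$ is the image of $H^m(D)^q$ under multiplication by $A$. Since $A^TG^{-1}$ is a smooth right inverse, this image is $\mathcal H=H^m(D)^p$ for both models.

We claim that if $H\in C^\infty(D\times D)$ and $g_1=\langle\cdot\rangle^{2m}|g|\in L^2(\mathbb R^d)$, then

$$H(x,y)\check g(x-y)\in H^m(D)\otimes H^m(D).\tag{S.9}$$

Extend $H$ to a compactly supported smooth function. The Fourier transform of the product is a multiple of $\int\hat H(\xi-\zeta,\eta+\zeta)g(\zeta)d\zeta$. We have $\langle\xi\rangle\langle\eta\rangle\le\langle\xi-\zeta\rangle\langle\eta+\zeta\rangle\langle\zeta\rangle^2$, and $\hat H$ decays rapidly. So this transform, multiplied by $\langle\xi\rangle^m\langle\eta\rangle^m$, is bounded by a multiple of

$$\int\langle\xi-\zeta\rangle^{-d-1}\langle\eta+\zeta\rangle^{-d-1}g_1(\zeta)\,d\zeta .$$

By the Cauchy-Schwarz inequality, the square of this integral is at most a multiple of the same integral with $g_1^2$ in place of $g_1$. That is integrable in $(\xi,\eta)$, which proves (S.9).

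For $d\le3$, (S.9) applies to $g=f_\kappa-f$. Modulo $\mathcal H\otimes\mathcal H$, the difference of the two covariance kernels is therefore $H(x,y)C(x-y)$, where

$$H(x,y)=A(x)A(y)^T-\tilde A(x)\tilde A(y)^T .$$

On the diagonal, $H=G-\tilde G$ and $\partial_{x_l}H=\tfrac12\partial_l(G-\tilde G)+\Omega_l-\tilde\Omega_l$. Taylor's formula thus gives

$$H(x,y)=\sum_{|\gamma|=r}(x-y)^\gamma H_\gamma(x,y)$$

with smooth $H_\gamma$, where $r=1$ in case (a) and $r=2$ in case (b). The Fourier transform of $z^\gamma C(z)$ is $O(\langle\xi\rangle^{-2m-r})$, and $2r>d$ in both cases. So (S.9) applies, and the laws are equivalent. ∎

*Proof of Corollary 1.* A square loading matrix satisfies $\partial_lA=\Gamma_lA$. If two of them share $G$ and $\Omega$, then $A^{-1}\tilde A$ has zero gradient, and it is orthogonal because $G=\tilde G$. The converse is immediate from (2.1). This proves (a).

Equality of mixed partial derivatives shows that (3.1) is necessary in (b). Conversely, suppose (3.1) holds. By the Frobenius theorem, the linear system $\partial_lA_0=\Gamma_lA_0$ with $A_0(0)=G(0)^{1/2}$ has a smooth solution on $D$. Both $A_0A_0^T$ and $G$ solve $\partial_lX=\Gamma_lX+X\Gamma_l^T$ with the same value at zero, so they are equal. Then $(\partial_lA_0)A_0^T=\Gamma_lG$, whose antisymmetric part is $\Omega_l$. Theorem 2 completes the proof. ∎

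### S4. Upper bounds in Theorem 3

Let $T=(\log n)\|\hat G-G\|+\|\hat\Omega-\Omega\|_-$. Theorem 1 gives $ET^2\lesssim r_n$. Since $T$ is a sum of Hilbert norms of quadratic polynomials in Gaussian variables, hypercontractivity gives $ET^4\lesssim r_n^2$. Since $\tilde A$ minimizes (2.4),

$$(\log n)\|\tilde G-G\|+\|\tilde\Omega-\Omega\|_-\le2T.\tag{S.10}$$

*The pilot estimator.* Put $F=\tilde A^{-1}AO$, with the orthogonal matrix $O$ chosen to minimize $\|F-I\|$. By the polar decomposition, $\bar F$ is then symmetric and nonnegative definite. We have

$$\begin{gathered}\partial_lF=\tilde A^{-1}(\Gamma_l-\tilde\Gamma_l)AO,\qquad FF^T-I=\tilde A^{-1}(G-\tilde G)\tilde A^{-T},\\ \Gamma_l-\tilde\Gamma_l=\{\tfrac12\partial_l(G-\tilde G)+\Omega_l-\tilde\Omega_l\}G^{-1}+(\partial_l\tilde A)\tilde A^T(G^{-1}-\tilde G^{-1}).\end{gathered}$$

By (S.7) and (S.10), $\|F-\bar F\|\lesssim T$ and $\|FF^T-I\|\lesssim T/\log n$. Therefore $|\bar F-I|\le|\bar F^2-I|\lesssim T$, and

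$$\|F-I\|\lesssim T.\tag{S.11}$$

The Hölder norm of $F$ is bounded and $\beta>1$. So $\varepsilon=\|F-I\|_{C^1}$ is bounded, and by the Arzelà-Ascoli theorem it tends to zero with $T$. Put $T'=T(\varepsilon+1/\log n)$. The Cauchy-Schwarz inequality gives $ET'^2=o(r_n)$, uniformly over $\Theta_n$.

*The correction step.* Differentiating $AO=\tilde AF$ gives

$$\tilde A^{-1}(\Omega_l-\tilde\Omega_l)\tilde A^{-T}=\operatorname{as}\{\partial_lF+(\partial_lF)(F-I)^T+\tilde A^{-1}(\partial_l\tilde A)(FF^T-I)\}.$$

By (S.7) and (S.11), the last two terms are $O(T')$ in $\|\cdot\|_-$. The operator $\mathcal P$ maps the first term to $\operatorname{as}(F-\bar F)=\operatorname{as}(F)$. The symmetric part of $F-I$ equals $\tfrac12\{FF^T-I-(F-I)(F-I)^T\}$, which is $O(T')$ in $L^2$. Hence, in $L^2$,

$$I+\hat\phi-F=\mathcal P\{\tilde A^{-1}(\hat\Omega-\Omega)\tilde A^{-T}\}+O(T').$$

Now $\tilde A^{-1}=FO^TA^{-1}$ and $O^TA^{-1}\hat A-I=F^{-1}(I+\hat\phi-F)$. Replacing the multipliers $F$ and $F^{-1}$ by $I$ costs $O(T')$, and conjugation by $O$ preserves norms. We conclude that

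$$\mathcal L(\hat A,A)^{1/2}\le\|\mathcal P\{A^{-1}(\hat\Omega-\Omega)A^{-T}\}\|+O(T').\tag{S.12}$$

In particular $E\mathcal L\lesssim r_n$, which is the upper bound in (c).

*The constant for $d=2$.* By (S.8), the squared bias of $\hat\Omega$ is $O(1/Q_n)=o(r_n)$. It remains to bound $E\|\mathcal PX\|^2$ for $X=A^{-1}\{\Pi_K(S-ES)\}A^{-T}$. By Lemma 3, the frequencies $|\omega|>K$ contribute at most $K^{-2}E\|X\|^2\lesssim1/Q_n$.

Let $\Xi$ range over an orthonormal basis of the antisymmetric $p\times p$ matrices. The coefficient of $\mathcal PX$ on $e_\omega\Xi$ is $|\omega|^{-1}\langle S-ES,g\rangle$, where

$$g=\Pi_K\big(A^{-T}\Xi A^{-1}\,\nabla e_\omega/|\omega|\big).$$

The projection acts separately on subcubes, and $A$ varies by $O(1/K)$ on each of them. So $\|A^TgA\|\le1+O(1/K)$. Also

$$\sum_{0<|\omega|\le K}|\omega|^{-2}=\frac{\log K}{2\pi}+O(1).\tag{S.13}$$

By (S.5) and (S.12),

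$$\sup_{\Theta_n}E\mathcal L(\hat A,A)\le\{1+o(1)\}\frac{p(p-1)}2\cdot\frac{\log K}{2\pi Q_n}.\tag{S.14}$$

Here $\log K\sim\log\log n/(2\beta)$ and $2\pi Q_n=\tfrac12(1+\nu)\{1+\min(\alpha,\nu)\}\log n$. This gives the constant in (b). ∎

### S5. Lower bounds in Theorem 3

Take all $\kappa_i=1$ and $A=e^\phi$, with $\phi(x)$ antisymmetric. Take $\sigma_\epsilon^2=n^{-\alpha}$; if $\alpha\ge2\nu/d$, so that $k=1/\delta$, we may take $\sigma_\epsilon^2=0$ instead. Since $A(x)$ is orthogonal, $\mathcal L(\hat A,A)=\min_O\|\hat A-e^\phi O\|^2$.

*The line.* Compare $\phi=0$ with a small, smooth, non-constant $\phi$. By Theorem 2 the two laws of $Y$ are equivalent. The total variation distance between the laws of the data is therefore bounded away from one. The square roots of the two losses sum to at least $\min_O\|e^\phi-O\|>0$, and (a) follows.

Now let $d\in\{2,3\}$. Let $\mathbf C$ be the matrix $C(x-y)$ over the sites, and put $\Sigma=\mathbf C+\sigma_\epsilon^2I$. For a scalar function $u$, let $[u,\mathbf C]$ be the matrix with entries $\{u(x)-u(y)\}C(x-y)$, and define

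$$\mathcal B(u)=\big|\Sigma^{-1/2}[u,\mathbf C]\Sigma^{-1/2}\big| .$$

The covariance of the data is $\Sigma\otimes I$ conjugated by the block diagonal orthogonal matrix with blocks $A(x)$. Along a path with derivative $\dot A=A\psi$, where $\psi$ is antisymmetric, the Gaussian formula for the Fisher information thus gives

$$\mathcal I=\tfrac12\sum_{i,j}\mathcal B(\psi_{ij})^2.\tag{S.15}$$

**Lemma 4.** *Let $u\in C_c^\infty(\mathbb R^d)$, and let $\pi_u$ be the fraction of sites at which $u\ne0$. With norms taken over $\mathbb R^d$,*

$$\begin{aligned}\mathcal B(u)&\le(2Q_n)^{1/2}\|\nabla u\|_{L^2}+O(\|u\|_{H^m}+\|\nabla u\|_\infty)&&\text{if }d=2,\\ \mathcal B(u)^2&\lesssim k\|\nabla u\|_{L^2}^2+\|u\|^2_{H^m}+k\,\pi_u\|\nabla u\|^2_\infty&&\text{if }d=3.\end{aligned}$$

*Proof.* Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $|\xi|\le1$ and to zero on $|\xi|\ge2$. Put $f_{\rm lo}=f\chi(\cdot/k)$ and $f_{\rm hi}=f-f_{\rm lo}$, and split $C$ accordingly.

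For the high frequencies, integration by parts gives $|C_{\rm hi}(z)|\lesssim k^{-2\nu}\langle kz\rangle^{-d-1}$. Thus

$$|[u,\mathbf C_{\rm hi}]|^2\le2n\pi_u\|\nabla u\|_\infty^2\sum_{z\in\delta\mathbb Z^d}|z|^2C_{\rm hi}(z)^2\lesssim n^2k^{-4\nu-d-2}\pi_u\|\nabla u\|_\infty^2 .$$

The least eigenvalue of $\Sigma$ is at least a multiple of $nk^{-2m}$. This follows from (S.1) if $k=1/\delta$, and from $\sigma_\epsilon^2=nk^{-2m}$ otherwise. So this part contributes $O(k^{d/2-1}\pi_u^{1/2}\|\nabla u\|_\infty)$ to $\mathcal B(u)$.

For the low frequencies, define $(Pg)(x)=(2\pi)^{-d/2}\int e^{ix\cdot\xi}f(\xi)^{1/2}g(\xi)d\xi$ at the sites. Then $\mathbf C=PP^*$, so $\|\Sigma^{-1/2}P\|_{\rm op}\le1$. Moreover $[u,\mathbf C_{\rm lo}]=P\Upsilon P^*$, where $\Upsilon$ has the kernel

$$(2\pi)^{-d}\,\hat u(\xi-\eta)\,\frac{f_{\rm lo}(\eta)-f_{\rm lo}(\xi)}{\{f(\xi)f(\eta)\}^{1/2}},\qquad \hat u(\zeta)=\int u(x)e^{-ix\cdot\zeta}dx .$$

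The contribution to $\mathcal B(u)$ is at most the Hilbert-Schmidt norm of $\Upsilon$, whose square is

$$(2\pi)^{-2d}\int|\hat u(\zeta)|^2\Psi(\zeta)\,d\zeta,\qquad\Psi(\zeta)=\int\frac{\{f_{\rm lo}(\eta+\zeta)-f_{\rm lo}(\eta)\}^2}{f(\eta+\zeta)f(\eta)}\,d\eta .$$

On $|\eta|\le2\langle\zeta\rangle$, the integrand of $\Psi$ is $O[\langle\zeta\rangle^{2m}\{f(\eta)+f(\eta+\zeta)\}]$, and its integral is $O(\langle\zeta\rangle^{2m})$. On $|\eta|>2\langle\zeta\rangle$, it is $O(|\zeta|^2/|\eta|^2)$ and vanishes for $|\eta|>4k$. If in addition $|\eta|\le k/2$, it equals

$$4m^2\frac{(\zeta\cdot\eta)^2}{|\eta|^4}+O\Big(\frac{\langle\zeta\rangle^3}{|\eta|^3}\Big).$$

Hence $\Psi(\zeta)\le4\pi m^2|\zeta|^2\log k+O(\langle\zeta\rangle^{2m})$ for $d=2$, and $\Psi(\zeta)\lesssim k|\zeta|^2+\langle\zeta\rangle^{2m}$ for $d=3$. Plancherel's identity completes the proof. ∎

*Reduction to estimating $\phi$.* Let $\phi,\phi'$ have mean zero and be bounded by a small number $\eta_0$. Then $F=e^{-\phi'}e^\phi$ satisfies $F-I=\phi-\phi'+O(\eta_0|\phi-\phi'|)$ pointwise. For all orthogonal $O,O'$,

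$$\|e^\phi O-e^{\phi'}O'\|=\|F-O'O^T\|\ge\|F-\bar F\|\ge\{1-O(\eta_0)\}\|\phi-\phi'\| .$$

So the map $e^\phi O\mapsto\phi$ is well defined and has Lipschitz constant $1+O(\eta_0)$. By Kirszbraun's theorem it extends to all of $L^2$ with the same constant. Applying the extension to any estimator of $A$ gives an estimator $\phi^*$ with

$$\|\phi^*-\phi\|^2\le\{1+O(\eta_0)\}\mathcal L.\tag{S.16}$$

Let $\phi=\sum_jt_j\phi_j$, where the $\phi_j$ are orthonormal, antisymmetric and of mean zero. Give the $t_j$ independent priors with densities $\rho_j^{-1}\cos^2\{\pi t/(2\rho_j)\}$ on $[-\rho_j,\rho_j]$. The van Trees inequality (Gill and Levit (1995)), applied to each coordinate given the others, yields

$$E\|\phi^*-\phi\|^2\ge\sum_j\big(\sup\mathcal I_j+\pi^2/\rho_j^2\big)^{-1}.\tag{S.17}$$

Here the supremum is over the support of the prior, and $\mathcal I_j$ is given by (S.15) in the direction

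$$\psi_j=e^{-\phi}\frac{\partial e^\phi}{\partial t_j}=\int_0^1e^{-r\phi}\phi_je^{r\phi}\,dr .$$

*Three dimensions.* Fix an antisymmetric matrix $\Xi$ of norm one. Fix a smooth $u_0$, supported in the open unit cube, with mean zero and $\|u_0\|=1$. With $K$ as in Section 2.3, take

$$\phi_j=K^{3/2}u_0(Kx-j)\,\Xi,\qquad j\in\{0,\dots,K-1\}^3,\qquad\rho_j=cK^{-\beta-3/2}.$$

For small $c$, every $e^\phi$ lies in $\mathcal A_\beta(M)$. All these matrices commute, so $\psi_j=\phi_j$. Each $\phi_j$ is nonzero at a fraction $O(K^{-3})$ of the sites, and Lemma 4 gives

$$\mathcal I_j\lesssim kK^2+K^{2m}\lesssim K^{2\beta+3}.$$

By (S.16) and (S.17), $\mathcal M_n\gtrsim K^{-2\beta}$. This proves (c).

*The plane.* Fix a small $\varepsilon>0$ and put $K_0=Q_n^{(1-\varepsilon)/(2\beta)}$. Let the $\phi_j$ be the functions $e_\omega\Xi$, with $0<|\omega|\le K_0$ and $\Xi$ in an orthonormal basis of the antisymmetric matrices. Take

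$$\rho_j=Q_n^{-1/2}|\omega|^{-1}\log Q_n .$$

Regard $\phi$ as a trigonometric polynomial on $\mathbb R^2$. Since $\beta>1$, on the whole support of the prior

$$\|\phi\|_\infty+\|\nabla\phi\|\lesssim K_0Q_n^{-1/2}\log Q_n\to0 .$$

By Bernstein's inequality for trigonometric polynomials and the chain rule, the derivatives of $\psi_j$ of order $r$ are $O(K_0^r)$. Since $e^{r\phi}$ is orthogonal, we also have, pointwise,

$$|\psi_j|\le|\phi_j|,\qquad|\nabla\psi_j|\le|\nabla\phi_j|+2|\nabla\phi|\,|\phi_j| .$$

Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one on $D$ and supported within distance $\varepsilon$ of $D$. There are an absolute constant $c$, and a constant $c_\varepsilon$ depending on $\varepsilon$, such that

$$\|\nabla(\chi_0\psi_j)\|_{L^2}\le(1+c\varepsilon)|\omega|+c_\varepsilon .$$

Because $1<m<\beta$, the remainder in Lemma 4 for $\chi_0\psi_j$ is $O(K_0^m)=o(Q_n^{1/2})$. By (S.15) and Minkowski's inequality, for large $n$,

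$$\mathcal I_j\le Q_n\{(1+c\varepsilon)|\omega|+c_\varepsilon+1\}^2 .$$

Also $\pi^2/\rho_j^2=o(Q_n|\omega|^2)$, uniformly in $j$. So (S.13) and (S.17) give

$$E\|\phi^*-\phi\|^2\ge\frac{1+o(1)}{(1+c\varepsilon)^2}\cdot\frac{p(p-1)}2\cdot\frac{\log K_0}{2\pi Q_n}.\tag{S.18}$$

It remains to check that the prior concentrates on $\mathcal A_\beta(M)$. We have $\sum_j\rho_j^2\lesssim Q_n^{-1}\log^3Q_n$. By Bernstein's inequality, $\|\phi\|_\infty$ is at most twice the maximum of $|\phi|$ over a grid of $O(K_0^2)$ points. Hoeffding's inequality then gives $\|\phi\|_\infty\le Q_n^{-1/2}\log^3Q_n$, except with prior probability $O(Q_n^{-2})$.

On this event the Hölder norm of $\phi$ is $O(K_0^\beta\|\phi\|_\infty)=o(1)$, so $e^\phi\in\mathcal A_\beta(M)$. We may project $\phi^*$ onto the support of the prior, which is convex and bounded. The exceptional event then contributes $O(Q_n^{-2})$ to the left side of (S.18).

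By (S.16), $\mathcal M_n$ is at least $1+o(1)$ times the right side of (S.18). Since $\log K_0\sim(1-\varepsilon)\log K$, letting $\varepsilon\downarrow0$ matches (S.14). This proves (b). ∎

### S6. Proof of Theorem 4

Let $d\in\{2,3\}$ and $\hat Y=\Pi_{\lceil k\rceil}Z$. The projected errors have expected squared norm $O(\sigma_\epsilon^2k^d/n)=O(k^{-2\nu})$, and $Y$ has continuous paths. So $\|\hat Y-Y\|\to0$ in probability. With $F$ and $O$ as in S4, we have $\tilde A^{-1}Y=FO^TW$. By (S.11),

$$\|\hat W-O^TW\|\lesssim\|\hat Y-Y\|+T\sup_D|W|\to0\quad\text{in probability}.$$

Let $d=1$ and all $\kappa_i=1$, and let $R\in\mathcal A_\beta(M)$ be a smooth non-constant field of rotations. Suppose that a predictor has the stated property under both $A=I$ and $A=R$. By Theorem 2, the two joint laws of $Y$ and the data have a positive likelihood ratio that depends only on $Y$ and not on $n$. Convergence in probability therefore transfers from one law to the other.

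Under $A=I$, the predictor then approaches both $Y$ and $R^TY$, each up to an orthogonal matrix. Hence $\min_O\|R^TY-OY\|=0$ almost surely. But the map $y\mapsto\min_O\|R^Ty-Oy\|$ is continuous, and it is positive at any constant $y$ for which $R^Ty$ is not constant. The law of $Y$ has full support in the continuous functions, since $H^m(D)$ is dense there. This is a contradiction. ∎
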